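# On the Number of Stored Vectors Needed for Single-Pass Learning in Linear Threshold Neurons with Binary Input Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A span rule replaces a neuron's weight vector by a linear combination of that vector and the current input. Liu et al. (2024) proved that, on binary inputs of dimension $N\ge 8$, no span rule fits every linearly separable stream in one pass. We study rules that carry $k$ vectors instead of one, a family that includes momentum, weight averaging and replay buffers. For all sufficiently large $N$, we show that single-pass, full-capacity learning is possible if and only if $k\ge N-1$. When $k=o(N)$, even approximate learning fails: on some separable stream of polynomial length, the final training accuracy is at most $1/2+o(1)$. We also settle the original case $k=1$ in every dimension, showing that it is feasible exactly when $N\le 3$. The lower bounds allow exact real arithmetic and coefficients that depend on the entire past. No proof uses a computer.

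## 1. Introduction

Many learning rules for a linear threshold neuron keep one weight vector and adjust it along each input as it arrives. Such rules are cheap, but an adjustment can undo what was learned earlier. Liu et al. (2024) showed that this cannot always be avoided. For $N\ge8$, every rule of this kind misclassifies at least one example of some linearly separable binary stream.

A learner that stores all of its data has no such difficulty, and many practical methods lie between these two cases. They keep a few additional vectors, such as a momentum term or a buffer of past inputs. The known impossibility result does not cover them. It also leaves open whether a one-vector rule can fit nearly all of the examples, and whether it can fit all of them when $N\le7$.

This paper answers these questions for rules that carry $k$ vectors. **(i)** For large $N$, the least $k$ that permits single-pass, full-capacity learning is exactly $N-1$. **(ii)** If $k=o(N)$, the worst-case training accuracy is asymptotically no better than guessing. **(iii)** One vector suffices if and only if $N\le3$. The earlier theorem is therefore strengthened in the family of rules it excludes, in the amount of error it forces, and in the dimensions it covers.

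## 2. Learning Model

We use the neuron of Liu et al. (2024). It has weights $w\in\mathbb R^N$ and outputs $\operatorname{sign}(w^\top x)$ on inputs from

$$H^N=\{x\in\{-1,+1\}^N : x[1]=-1\}.$$

An input $x$ with label $y\in\{-1,+1\}$ is represented by the product $z=yx$, which we call an ***example***. Each $z\in\{-1,+1\}^N$ arises from exactly one labeled input, namely $y=-z[1]$ and $x=yz$. The weights ***fit*** $z$ if $w^\top z>0$.

A ***stream*** is a sequence $z^{(1)},\dots,z^{(T)}$ with no repeated input, that is, with $z^{(s)}\ne\pm z^{(t)}$ for $s\ne t$. It is ***separable*** if some $w$ fits all of its examples. The ***accuracy*** of $w$ on a stream is the fraction of examples that it fits. We write $e_l$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm.

**Definition 2.1.** A ***span rule of order $k$*** maintains $k$ vectors in $\mathbb R^N$, called registers, with arbitrary initial values. At time $t$, each register is replaced by a linear combination of the $k$ previous registers and $z^{(t)}$. The coefficients may be any real functions of $z^{(1)},\dots,z^{(t)}$. The weight vector $w^{(t)}$ is the first register.

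Rules are deterministic unless we call them randomized. In that case, the initial registers and the coefficients may also depend on a random seed.

The span rules of Liu et al. have order 1, with a positive coefficient on the old weights. Adding momentum or weight averaging gives order 2. Gradient training with a buffer of $B$ past examples has order $B+1$, however the buffer is selected and however often it is replayed. Orthogonal gradient methods for linear models (Min et al., 2022) with $B$ stored directions also have order $B+1$.

Let $V^{(s)}$ be the span of the registers at time $s$. Our lower bounds rest on the following consequence of the definition:

$$\dim V^{(s)}\le k,\qquad w^{(t)}\in V^{(s)}+\operatorname{span}\{z^{(s+1)},\dots,z^{(t)}\}\quad (s\le t). \tag{1}$$

**Definition 2.2.** A rule is ***single-pass, full-capacity*** if its weights at the end of every separable stream fit that whole stream. We write $k^*(N)$ for the least order $k\ge1$ of such a span rule in dimension $N$.

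## 3. Related Work

### 3.1. Span Rules and Forgetting

The closest work is Liu et al. (2024). They express a necessary condition for full capacity as a linear program over a tree of streams. They find an infeasible instance at $N=8$ by computer search, certify it by hand, and extend it to larger $N$. Their program is feasible for $N\le7$, but it includes only selected streams, so this does not conflict with our result at $N=4$.

Evron et al. (2023) analyze forgetting on jointly separable tasks for a specific scheme, sequential max-margin projection. Our bounds hold for every choice of update coefficients.

### 3.2. Memory Bounds for Streaming Learners

Dagan et al. (2019) show that $\Omega(N^2)$ bits are needed to fit all but a small constant fraction of a real-valued separable stream. Çekirge et al. (2025) give a one-pass bound, exponential in the dimension, for deciding separability with a prescribed margin. In continual learning, Chen et al. (2022) show that memory can be forced to grow with the number of tasks, and Knoblauch & Diethe (2026) prove an exponential bound for tasks given by Boolean clauses.

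These results count bits. They do not constrain the rules of Definition 2.1, whose coefficients can consult the whole history. The obstructions we find for those rules are geometric.

### 3.3. Sources of the Proof Techniques

Section 6 encodes linear equations as examples and adds them with random signs, so that violated equations act as noise. This idea comes from hardness results for agnostic learning of halfspaces (Guruswami & Raghavendra, 2009; see also Feldman et al., 2009). Dagan et al. (2019) also encode equations as pairs of examples. We combine the idea with a sequence of phases in which the learner must commit to some weights before their correct signs are revealed.

Section 5 uses Sylvester's Hadamard matrices, Auerbach's maximal-determinant choice of basis, and randomized rounding (Raghavan & Thompson, 1987).

## 4. Theoretical Results

We first state the two main theorems and then prove the parts that have short arguments. The remaining parts occupy Sections 5–7.

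**Theorem 4.1.** *The least order of a single-pass, full-capacity span rule satisfies:*

*(a) $k^*(N)=1$ if and only if $N\le3$;*

*(b) $\lfloor (N-3)/2\rfloor\le k^*(N)\le N-1$ for every $N\ge2$;*

*(c) $k^*(N)=N-1$ for every sufficiently large $N$.*

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $N\ge4$ and $1\le k\le N/2$, and put $\rho=\min\{N/k,\sqrt N\}$. For every randomized span rule of order $k$, there is a stream of at most $N^3$ examples, all fit by one vector in $\{-1,0,1\}^N$, on which the expected accuracy of the rule's final weights is at most*

$$\frac12+C\,\frac{\log\rho}{\sqrt\rho}. \tag{2}$$

The bound (2) is $1/2+o(1)$ whenever $k=o(N)$. For the original span rules, and for all $k\le\sqrt N$, it is $1/2+O(N^{-1/4}\log N)$. The constant $1/2$ is optimal, because a Gaussian weight vector that is never updated attains it in expectation. By contrast, the multi-pass perceptron fits these streams after at most $N^2$ updates, by its convergence theorem (Block, 1962).

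We begin with monotonicity in the dimension. The argument is that of Liu et al. (2024, Proposition 4.2), which applies to any order.

**Proposition 4.3.** $k^*(N)\le k^*(N+1)$.

*Proof.* Take a single-pass, full-capacity rule in dimension $N+1$. On receiving $z\in\{-1,+1\}^N$, feed it $(z,-1)$ and then $(z,+1)$. The first $N$ coordinates of its registers evolve as a span rule of the same order. If $w$ fits the original stream, then $(w,0)$ fits the doubled stream, so the given rule fits the doubled stream too. Adding the inequalities for $(z,-1)$ and $(z,+1)$ shows that the truncated weights fit $z$. □

The next two propositions prove Theorem 4.1(b).

**Proposition 4.4.** *For $N\ge2$, $k^*(N)\le N-1$.*

*Proof.* We keep registers $v_1,\dots,v_{N-1}$ such that

$$\det(v_1,\dots,v_{N-1},z)\ne0\quad\text{for all } z\in\{-1,+1\}^N. \tag{3}$$

This condition excludes the zero sets of finitely many nonzero polynomials, so it holds on a dense set of tuples. Under (3), the registers and the next example span $\mathbb R^N$, so the new registers can be any vectors. The vectors fitting a separable stream form a nonempty open set. We can therefore choose the new $v_1$ in that set while preserving (3). □

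**Proposition 4.5.** *For $N\ge2$, $k^*(N)\ge\lfloor (N-3)/2\rfloor$.*

*Proof.* By Proposition 4.3, it suffices to take $N=2L+1$ and defeat a rule of order $k\le L-2$. Write vectors in three blocks of sizes $1,L,L$. First present $(1,\sigma,-\sigma)$ for every $\sigma\in\{-1,+1\}^L$.

Let $E\subseteq\mathbb R^L$ be spanned by $\mathbf 1$ and the middle blocks of the current registers. Since $\dim E<L$, some $p\ne0$ is orthogonal to $E$. Choose $b\in\{-1,+1\}^L$ with $b_lp_l\ge0$ for all $l$, and present

$$z_l=\bigl(-1,\ b_l\mathbf 1,\ b_l(2e_l-\mathbf 1)\bigr),\qquad l=1,\dots,L.$$

The last two blocks of $z_l$ sum to $2b_le_l$, while those of each first-stage example sum to zero. Hence no input repeats, and $(1,b,b)$ has inner product 1 with every example.

Suppose the final weights fit this stream, and let $u$ be their middle block. For $\sigma=b_l(2e_l-\mathbf 1)$ we have $(1,\sigma,-\sigma)+z_l=(0,2b_le_l,0)$. Thus $b_lu_l>0$ for every $l$, which gives $p^\top u>0$. But $u\in E$ by (1), a contradiction. □

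Some learners, such as those with coordinatewise multiplicative updates, fall outside Definition 2.1. At finite precision they face a separate obstruction. Its proof is a fooling-set argument, in the form used by Knoblauch & Diethe (2026, Corollary 4.4).

**Proposition 4.6.** *Let $N\ge3$. Suppose a learner has finitely many states, its next state is a function of its state and the current example, and its weights are a function of its state. If it is single-pass, full-capacity, then its state requires at least $2^{N-3}$ bits.*

*Proof.* Partition $H^N$ into $2^{N-3}$ squares by fixing all but the last two coordinates. Name the corners of each square $a,b,c,d$ so that $a+b=c+d$. Form a stream by presenting either $c$ or $d$ from each square, with label $-1$. There are $2^{2^{N-3}}$ choices.

Suppose two choices lead to the same state. Take a square on which they differ, and extend both streams by its corners $a,b$ with label $+1$.

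Both extensions are separable. For the one containing $c$, let $D_1(x)$ count the disagreements of $x$ with $c$ in the last two coordinates, and let $D_2(x)$ count the other disagreements. The function $D_1-2D_2-\frac12$ is affine, and hence linear on $H^N$. It is positive at $a$ and $b$, and negative at $c$ and outside the square. The other extension is symmetric.

The common final weights must therefore be positive on $a,b$ and negative on $c,d$. This contradicts $a+b=c+d$. □

This bound is tight up to a constant factor, since two bits per input record all the labels seen.

## 5. Infeasibility Below Order $N-1$

To prove Theorem 4.1(c), we present $N$ fixed, linearly independent examples followed by one more. The weights fitting the first $N$ examples form a cone with $N$ extreme rays. The last example cuts away everything except a thin neighborhood of one ray. There are enough ways to make this cut that no subspace of dimension $N-2$ can handle them all.

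The first step constructs the fixed examples in every large dimension.

**Proposition 5.1.** *Let $N\ge36$, and let $n$ be the largest integer of the form $2^a-1$ with $4n^2\le N$, so that $n>\sqrt N/4-1/2$. There is a basis $d_1,\dots,d_N\in\{-1,+1\}^N$ whose dual basis $r_1,\dots,r_N$ satisfies*

$$\|r_l\|_\infty\le\frac3n,\qquad \frac1{12n}\le\|r_l\|^2\le\frac9n. \tag{4}$$

*Moreover, there are $c_1,\dots,c_N\in[1/6,1/2]$ such that $s=\sum_lc_ld_l$ has $\|s\|_\infty\le1$.*

*Proof.* For $m=2^b-1$, let $C_m$ have entries $-(-1)^{\langle i,j\rangle}$, indexed by nonzero $i,j\in\mathbb F_2^b$. This matrix is symmetric, and orthogonality of characters gives

$$C_m\mathbf 1=\mathbf 1,\qquad C_m^2=(m+1)I-\mathbf 1\mathbf 1^\top,\qquad C_m^{-1}=\frac{C_m+\mathbf 1\mathbf 1^\top}{m+1}.$$

Each column of the inverse has $(m+1)/2$ entries equal to $2/(m+1)$, and its other entries are zero. We use three kinds of block:

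$$C_n,\qquad C_{2n+1},\qquad \begin{pmatrix}C_n&C_n\\ C_n&-C_n\end{pmatrix}.$$

The inverse of the third is obtained by replacing each $C_n$ with $\frac12C_n^{-1}$. Each such block $A$ is a symmetric sign matrix with these properties:

- $\|A\mathbf 1\|_\infty\le2$.
- $A^{-1}\mathbf 1$ is a 0/1 vector with at least $n$ ones. For the third kind, it is $(\mathbf 1,0)$.
- Every column of $A^{-1}$ has entries of magnitude at most $2/n$ and squared norm at most $2/n$.

Since $\lfloor N/(2n)\rfloor\ge2n$, division with remainder writes $N$ as a sum of terms $2n$ and $2n+1$, with at least one term $2n$. Splitting one such term into $n+n$ if necessary, we make the number $J$ of terms odd. Let $A_1,\dots,A_J$ be blocks of these sizes. Put $g_j=A_j^{-1}\mathbf 1$, and let $n_j\ge n$ be its number of ones.

Define a $J\times J$ matrix $S$ with zero diagonal. Set $S_{jj'}=1$ if $j'-j$ is congruent modulo $J$ to one of $1,\dots,(J-1)/2$, and set the other off-diagonal entries to $-1$. Then $S$ is skew-symmetric, and its rows and columns sum to zero. Let $M$ be the sign matrix with diagonal blocks $A_j$ whose off-diagonal block $(j,j')$ has all entries equal to $S_{jj'}$. The $d_l$ are the rows of $M$.

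Consider an equation $Mr=f$, with blocks $r^{[j]}$ and $f^{[j]}$. Put $t_j=\mathbf 1^\top r^{[j]}$ and $\beta_j=g_j^\top f^{[j]}$. Block $j$ of the equation gives

$$r^{[j]}=A_j^{-1}f^{[j]}-(St)_j\,g_j.$$

Summing the entries gives $t_j=\beta_j-n_j(St)_j$. Therefore

$$r^{[j]}=A_j^{-1}f^{[j]}+\frac{t_j-\beta_j}{n_j}\,g_j. \tag{5}$$

Also $\sum_jt_j(t_j-\beta_j)/n_j=-t^\top St=0$, so

$$\sum_j\frac{t_j^2}{n_j}+\sum_j\frac{(t_j-\beta_j)^2}{n_j}=\sum_j\frac{\beta_j^2}{n_j}. \tag{6}$$

If $f=0$, then (6) gives $t=0$ and (5) gives $r=0$. Thus $M$ is invertible.

If $f=e_l$, then $r=r_l$, and the right side of (6) is at most $1/n$. The second terms in (5) then form a vector with squared norm at most $1/n$ and entries of magnitude at most $1/n$. Together with the bounds on $A_j^{-1}$, this proves both upper bounds in (4).

For the lower bound, take another row $d_{l'}$ in the same block as $d_l$. These rows agree outside that block, so $\|d_l-d_{l'}\|^2\le4(2n+1)\le12n$. Since $(d_l-d_{l'})^\top r_l=1$, the Cauchy–Schwarz inequality gives $\|r_l\|^2\ge1/(12n)$.

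Finally, set $c_l=n/(2m)$ when $l$ lies in a block of size $m$. These numbers lie in $[1/6,1/2]$ and sum to $n/2$ on each block. The off-diagonal contributions to $s=M^\top c$ cancel because the columns of $S$ sum to zero. The remaining entries have magnitude at most $\frac12\|A_j\mathbf 1\|_\infty\le1$. □

The second step chooses the last example.

**Proposition 5.2.** *Let $N$ be sufficiently large. For every subspace $V\subseteq\mathbb R^N$ with $\dim V\le N-2$, there is an example $z$ such that $d_1,\dots,d_N,z$ is a separable stream that no vector in $V+\mathbb Rz$ fits.*

*Proof.* Take linearly independent $p,q$ orthogonal to $V$. The pairs $(p^\top r_l,q^\top r_l)$ span $\mathbb R^2$. Choose two of them, indexed by $i$ and $j$, whose determinant has the largest magnitude. After changing the basis $p,q$ of their plane, we may assume that

$$(p^\top r_i,q^\top r_i)=(1,0),\qquad (p^\top r_j,q^\top r_j)=(0,1),\qquad |p^\top r_l|,\,|q^\top r_l|\le1\ \text{ for all } l. \tag{7}$$

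The inequalities follow from maximality of the determinant. Define

$$\mathcal K=\{y:\|y\|_\infty\le1\text{ and }|r_l^\top y|\le1\text{ for all }l\},\qquad \|v\|_*=\max_{y\in\mathcal K}v^\top y.$$

For $n\ge9$, (4) shows that $\mathcal K$ contains the Euclidean unit ball, so $\|v\|\le\|v\|_*$. Exchanging $(p,i)$ with $(q,j)$ if necessary, assume that $\|p\|_*\le\|q\|_*$.

*A distribution for $z$.* Choose $y\in\mathcal K$ with $q^\top y=\|q\|_*$, and put

$$h=y-\frac{r_i^\top y}{\|r_i\|^2}\,r_i.$$

By (4) and (7),

$$r_i^\top h=0,\qquad q^\top h=\|q\|_*,\qquad \|h\|_\infty\le37,\qquad |r_l^\top h|\le1+3\sqrt{12}<12.$$

Let $\delta=10^{-5}$ and

$$\mu=\tfrac12(c_id_i-s)+2\delta d_i\pm\frac h{200}.$$

The two choices of sign give values of $q^\top\mu$ that differ by $\|q\|_*/100$. Choose one with

$$|q^\top\mu|\ge\|q\|_*/200. \tag{8}$$

We have $\|\mu\|_\infty\le\frac34+2\delta+\frac{37}{200}<1$ and $r_i^\top\mu=2\delta$. For $l\ne i$, the number $r_l^\top\mu$ is within $0.06$ of $-c_l/2$, so it lies in $[-0.31,-0.023]$. In particular, $\mu\in\mathcal K$.

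Draw $z\in\{-1,+1\}^N$ with independent coordinates and mean $\mu$. Call $z$ *good* if $|r_l^\top(z-\mu)|<\delta$ for all $l$. Hoeffding's (1963) inequality bounds the failure probability for one $l$ by $2\exp(-\delta^2/(2\|r_l\|^2))$. So $z$ fails to be good with probability at most $2N\exp(-\delta^2n/18)$, which is at most $1/N$ for large $N$.

*Consequences of a good $z$.* A good $z$ satisfies

$$0<r_i^\top z<3\delta,\qquad r_l^\top z<-\tfrac1{50}\quad(l\ne i). \tag{9}$$

None of these products vanishes, so $z\ne\pm d_l$ for every $l$. The resulting stream is fit by $r_i+\epsilon\sum_{l\ne i}r_l$ for small $\epsilon>0$, so it is separable.

Suppose some $w\in V+\mathbb Rz$ fits it. Write $w=\sum_lu_lr_l$, where $u_l=d_l^\top w>0$. From $w^\top z>0$ and (9), we obtain $\sum_{l\ne i}u_l<150\delta u_i$. By (7),

$$p^\top w\ge(1-150\delta)u_i>0,\qquad |q^\top w|\le150\delta u_i\le200\delta\,p^\top w.$$

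Since $p$ and $q$ annihilate $V$, the pair $(p^\top w,q^\top w)$ is a nonzero multiple of $(p^\top z,q^\top z)$. Hence

$$|q^\top z|\le200\delta\,|p^\top z|. \tag{10}$$

*Averaging.* If the proposition were false, (10) would hold for every good $z$. Every $z$ satisfies $|q^\top z|\le\sqrt N\|q\|_*$. The variance of $p^\top z$ is at most $\|p\|^2$, so

$$\mathbb E|p^\top z|\le|p^\top\mu|+\|p\|\le2\|q\|_*.$$

Combining these facts with (8) gives

$$\frac{\|q\|_*}{200}\le\mathbb E|q^\top z|\le\Bigl(400\delta+\frac1{\sqrt N}\Bigr)\|q\|_*.$$

This is false for $N>10^6$. □

*Proof of Theorem 4.1(c).* Present $d_1,\dots,d_N$ to a rule of order at most $N-2$, and apply Proposition 5.2 with $V=V^{(N)}$. By (1), the rule fails after the next example. Proposition 4.4 gives the matching upper bound. □

Proposition 5.2 holds for every subspace $V$. The bound therefore persists even if the learner may recompute all its registers from the full history before each new example.

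## 6. Infeasibility of Above-Chance Accuracy

We now prove Theorem 4.2. The coordinates are divided into groups, and the stream is divided into phases. Each phase imposes linear tests on each group. We show that accuracy noticeably above $1/2$ on a phase requires many groups to pass its tests. We then show that a typical group passes in very few phases.

We use three standard facts.

**(F1)** (Erdős, 1945.) If $|a_1|,\dots,|a_B|\ge a>0$ and the $\varepsilon_i$ are independent fair signs, then $\sum_i\varepsilon_ia_i$ falls in any given half-open interval of length $2a$ with probability at most $2^{-B}\binom B{\lfloor B/2\rfloor}\le(B+1)^{-1/2}$.

**(F2)** Let $1\le k\le N$ and $D\le N$. As $u$ ranges over a subspace of $\mathbb R^D$ of dimension at most $k$, the set $\{a:u[a]>0\}$ takes at most $(eN/k)^k$ values. This follows from Sauer's (1972) lemma, because any $k+1$ coordinates are linearly dependent on the subspace and so cannot be shattered.

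**(F3)** (Vershynin, 2018, Theorem 8.3.23, applied to halfspaces.) For $M$ independent samples from a distribution on $\mathbb R^N$, the expected supremum over $w$ of the absolute difference between the empirical and true probabilities of $w^\top z>0$ is $O(\sqrt{N/M})$.

### 6.1. The Random Stream

Fix positive integers $K,L,m$ with $2m(1+2KL)\le N$. Form $m$ disjoint groups, each made of $1+2KL$ disjoint pairs of coordinates, which we call *slots*. Each slot defines a linear form on $\mathbb R^N$: its first coordinate minus its second. In group $\theta$, name these forms

$$\nu^\theta,\qquad u^\theta_{il},\qquad v^\theta_{il}\qquad(1\le i\le K,\ 1\le l\le L).$$

Draw independent fair signs $b^\theta_{il}$. The ***tests*** of group $\theta$ in phase $j$ are the forms

$$u^\theta_{jl}-v^\theta_{jl}\quad(l\le L),\qquad\qquad v^\theta_{il}-b^\theta_{il}\nu^\theta\quad(i<j,\ l\le L). \tag{11}$$

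There are at most $KL$ of them. Each has coefficients $\pm1$ on two slots and zero elsewhere.

An example $z$ of phase $j$ is generated as follows, with all choices independent.

1. Choose a uniform group $\theta$ and put $(1,-1)$ in the slot of $\nu^\theta$.
2. In every other group $\theta'$, choose a uniform phase-$j$ test $\tau_{\theta'}$ and a fair sign $\varepsilon_{\theta'}$. Fill the two slots of that test with the coefficients of $\varepsilon_{\theta'}\tau_{\theta'}$.
3. Fill each remaining slot with $\pm(1,1)$, and each coordinate outside the groups with $\pm1$, using fair signs.

For every $w$, this gives

$$w^\top z=\nu^\theta(w)+X,\qquad X=\sum_{\theta'\ne\theta}\varepsilon_{\theta'}\tau_{\theta'}(w)+\eta, \tag{12}$$

where $\eta$ is the contribution of step 3. Given $\theta$ and the chosen tests, $\eta$ is symmetric about zero and independent of the $\varepsilon_{\theta'}$.

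The stream consists of phases $1,\dots,K$ in order. Each has $N^2$ examples, drawn independently given $b$, so $T=KN^2$. Repeated inputs will be removed by conditioning at the end. Until then, we extend the rule by freezing its registers at the first repetition.

Let $w^*$ equal $(1,-1)$ on the slot of each $\nu^\theta$, equal $b^\theta_{il}(1,-1)$ on the slots of $u^\theta_{il}$ and $v^\theta_{il}$, and vanish elsewhere. At $w^*$, all tests and the term $\eta$ vanish. Hence $w^{*\top}z=2$ for every example, and $w^*\in\{-1,0,1\}^N$ fits the stream.

### 6.2. Accuracy and Passed Tests

Given $w$, say that group $\theta$ ***passes*** phase $j$ if $|\tau(w)|<\nu^\theta(w)/2$ for each of its phase-$j$ tests $\tau$. Let $G_j(w)$ be the number of groups that pass.

**Proposition 6.1.** *For fixed $b$, $j$ and $w$, a random example of phase $j$ satisfies*

$$\Pr(w^\top z>0)\le\frac12+\frac{G_j(w)}{2m}+2\sqrt{\frac{KL}m}.$$

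*Proof.* Condition on the group $\theta$ in step 1, and write $\nu=\nu^\theta(w)$. The variable $X$ in (12) is symmetric. If $\nu\le0$, the probability of fitting $z$ is at most $1/2$. If $\nu>0$, it equals

$$\tfrac12+\tfrac12\Pr(|X|<\nu). \tag{13}$$

For a passing group, we bound the second term by $1/2$.

Order the failing groups with $\nu^\theta(w)>0$ by decreasing value of $\nu^\theta(w)$. Suppose $\theta$ is in position $R$. Each of the $R-1$ earlier groups has a test with $|\tau(w)|\ge\nu/2$, and independently selects such a test with probability at least $\pi=1/(KL)$. The number $B$ of groups that do so stochastically dominates a binomial variable with parameters $R-1$ and $\pi$. Therefore

$$\mathbb E\frac1{B+1}\le\frac{1-(1-\pi)^R}{R\pi}\le\frac{KL}R.$$

Condition further on the chosen tests and on all signs except the $\varepsilon_{\theta'}$ of those $B$ groups. Two half-open intervals of length $\nu$ cover $(-\nu,\nu)$. So (F1) bounds the conditional probability of $|X|<\nu$ by $2(B+1)^{-1/2}$. By Jensen's inequality, the second term of (13) is at most $\sqrt{KL/R}$.

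Averaging over $\theta$ and using $\sum_{R=1}^mR^{-1/2}\le2\sqrt m$ completes the proof. □

**Proposition 6.2.** *The final weights of any randomized span rule of order $k\le N$ satisfy*

$$\mathbb E\sum_{j=1}^KG_j(w^{(T)})\le m+K\Bigl(k\log_2\frac{eN}k+2m\,2^{-L}\Bigr).$$

*Proof.* Fix the rule's seed and write $w=w^{(T)}$. Suppose group $\theta$ passes phases $i<j$. For each $l$, add the test $u^\theta_{il}-v^\theta_{il}$ from phase $i$ to the test $v^\theta_{il}-b^\theta_{il}\nu^\theta$ from phase $j$. This gives $|u^\theta_{il}(w)-b^\theta_{il}\nu^\theta(w)|<\nu^\theta(w)$, and hence

$$b^\theta_{il}\,u^\theta_{il}(w)>0\quad\text{for every } l. \tag{14}$$

Let $Q_i$ be the number of groups satisfying (14). A group satisfies (14) for every phase $i$ that it passes, except possibly the last one. Thus

$$\sum_jG_j(w)\le m+\sum_iQ_i. \tag{15}$$

Fix $i$ and condition on the examples of phases $1,\dots,i$. This fixes the span $V$ of the registers at the end of phase $i$. By (11), these examples do not depend on the signs $b^\theta_{il}$ with first index $i$. Those signs therefore remain independent and fair.

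Let $U:\mathbb R^N\to\mathbb R^{mL}$ list the forms $u^\theta_{il}$ over all $\theta$ and $l$. After phase $i$, their slots are always filled by step 3, so $U$ annihilates every later example. By (1), $Uw$ lies in the fixed subspace $UV$, which has dimension at most $k$. By (F2), the set of positive coordinates of $Uw$ belongs to a fixed list of at most $(eN/k)^k$ sets.

For each set on this list, count the groups on which it coincides with $\{l:b^\theta_{il}=1\}$. This count is binomial with parameters $m$ and $2^{-L}$, and $Q_i$ is at most the largest of the counts. Under our conditioning, it follows that

$$\mathbb E\,2^{Q_i}\le(eN/k)^k(1+2^{-L})^m.$$

Jensen's inequality gives $\mathbb E\,Q_i\le k\log_2(eN/k)+2m2^{-L}$. Substituting into (15) proves the claim. □

### 6.3. Choice of Parameters

*Proof of Theorem 4.2.* Apply (F3) to each phase, conditionally on $b$. Because (F3) is uniform in $w$, it covers the final weights even though they depend on the sample. By Propositions 6.1 and 6.2, the expected final accuracy is at most

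$$\frac12+\frac1{2K}+2^{-L}+\frac{k\log_2(eN/k)}{2m}+2\sqrt{\frac{KL}m}+O(N^{-1/2}). \tag{16}$$

We have $\rho\ge2$. For bounded $\rho$, the theorem is trivial once $C$ is large enough, so assume that $\rho$ is large. Take

$$L=\lceil\log_2\rho\rceil,\qquad K=\lceil\sqrt\rho/L\rceil,\qquad m=\Bigl\lfloor\frac N{2+4KL}\Bigr\rfloor.$$

Then $KL\le2\sqrt\rho$ and $T\le N^3$. Since $N\ge\rho^2$, we also have $m\ge N/(10\sqrt\rho)\ge N^{3/4}/10$. The function $k\log_2(eN/k)$ increases on $(0,N]$, and $k\le N/\rho$. Hence the second through fifth terms of (16) are at most

$$\frac L{2\sqrt\rho},\qquad\frac1\rho,\qquad\frac{5\log_2(e\rho)}{\sqrt\rho},\qquad\frac9{\sqrt\rho},$$

respectively. So (16) has the form (2).

It remains to exclude repetitions. With all other choices fixed, the signs in step 2 give $2^{m-1}$ distinct, equally likely examples. Two given examples therefore agree up to sign with probability at most $2^{2-m}$. Some input repeats with probability at most $T^22^{1-m}=O(1/N)$. Conditioning on no repetition changes the expected accuracy by $O(1/N)$.

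The stream is independent of the rule's seed, so some fixed stream without repetitions satisfies (2). □

## 7. Infeasibility Certificate in Dimension Four

We finish by proving Theorem 4.1(a). The negative direction needs only two streams of four examples each.

**Proposition 7.1.** *No span rule of order 1 is single-pass, full-capacity for $N=4$.*

*Proof.* For $s\in\{-1,+1\}$, put

$$g_s=(1,-s,s,-s),\qquad a_s=(-1,1,1,s),\qquad b_s=(-1,-1,-1,s).$$

The stream $g_{+1},g_{-1},a_s,b_s$ has no repeated input. It is separable because $(1,-s,s,2s)$ has inner product 1 with each of its examples.

Let $\Delta(w)=w[2]-w[3]$. The weights $w^{(2)}$ do not depend on $s$, so we may choose $s$ with $s\Delta(w^{(2)})\ge0$. By (1),

$$w^{(4)}=\alpha w^{(2)}+\beta a_s+\gamma b_s$$

for some real $\alpha,\beta,\gamma$.

Suppose the rule is single-pass, full-capacity. Then $w^{(2)}$ and $w^{(4)}$ both fit $g_{-s}$, which is orthogonal to $a_s$ and $b_s$. This forces $\alpha>0$. Since $\Delta(a_s)=\Delta(b_s)=0$, we obtain $s\Delta(w^{(4)})\ge0$. However,

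$$a_s+b_s+2g_s=(0,-2s,2s,0),$$

so any $w$ fitting these three examples has $s\Delta(w)<0$. This is a contradiction. □

Proposition 4.3 extends this conclusion to all $N\ge4$. In the remaining dimensions, Hebbian learning succeeds.

**Proposition 7.2.** *For $N\le3$, the rule $w^{(t)}=z^{(1)}+\dots+z^{(t)}$ is single-pass, full-capacity.*

*Proof.* For $N\le2$, distinct examples in a stream are orthogonal, so the claim is immediate.

For $N=3$, a stream has at most four examples, and distinct examples have inner product $\pm1$. Each example $z$ seen so far satisfies $z^\top w^{(t)}\ge3-(t-1)$. The left side can fail to be positive only if $t=4$ and the other three examples all have inner product $-1$ with $z$. They are then the three vertices at Hamming distance 2 from $z$. These four vectors sum to zero, so the stream is not separable. □

## 8. Discussion and Limitations

Small additions to a span rule do not remove its worst-case forgetting. Momentum, averaging and replay buffers of size $o(N)$ all leave some separable stream at chance accuracy. In high dimension, exact fitting requires $N-1$ vectors, which is already enough to move the weights anywhere in one step.

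The rule in Proposition 4.4 establishes the exact threshold but is not economical, since its coefficients use the whole history. Proposition 4.6 shows that any deterministic finite-state implementation must use exponentially many bits.

We have not optimized the constants, and the dimension at which our proof of Theorem 4.1(c) takes effect is very large. For $N\ge4$ below that dimension, parts (a) and (b) give only $\max\{2,\lfloor(N-3)/2\rfloor\}\le k^*(N)\le N-1$. We also do not know the best rate in (2), or the best achievable accuracy when $k$ is a fixed fraction of $N$.

Finally, our streams are ordered adversarially, and we treat a single neuron. The results do not determine what is possible for randomly ordered data or for multi-layer networks.

## Impact Statement

This work is theoretical. It identifies limits on low-memory learning rules, which may help direct the search for efficient methods toward settings with additional structure in the data.
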